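\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Lower Bounds in Cram\'er Type Moderate Deviations for Transformed Long Memory Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abbreviated Title:} Moderate deviations for transformed random fields

\begin{center}
\textbf{Abstract}
\end{center}
Consider a linear random field whose innovations satisfy Cram\'er's condition and whose coefficients decay like $l(|i|)|i|^{-\alpha}$, with $d/2<\alpha<d$ and $l$ slowly varying. Its sums over $[-n,n]^d$ are known to obey Cram\'er's formula on the scale $n^{d/2}$. We ask how much of this survives a transformation $K$ of power rank one. We assume either that $K'$ is bounded and analytic in a strip, or that $K$ is Lipschitz up to a bounded measurable term, the innovations have a Gaussian component and the spectral density is bounded below. Then Cram\'er's formula, with the classical relative error, holds on the smaller scale $\Delta_n\propto n^{\alpha-d/2}/l(n)$. It holds on no larger scale if $u\mapsto\E K(X_0+u)$ has a non-zero second derivative at $0$, or if this function is not affine and the coefficients have one sign. In the first case the normal range is exactly $o(\Delta_n^{1/3})$, and the Kolmogorov distance to the normal law has exact order $1/\Delta_n$.\\

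\noindent Keywords: Berry--Esseen bound, Cram\'er series, long memory, lower bound, nonlinear functional, zero-free region.\\

\noindent\textit{MSC 2020 subject classification}: 60F10, 60G60, 60F05

\section{Introduction}

This paper concerns the limits of Cram\'er type moderate deviations under long memory. The subject began with Cram\'er (1938), whose theorem, in the form given by Petrov (1975, Chapter VIII), is as follows. Let $F_n$ be the distribution function of a standardized sum of $n$ i.i.d.\ random variables with an exponential moment, let $\Phi$ be the standard normal distribution function, and put $R_n=\sqrt n$. Then
\begin{equation}\label{scale}
\frac{1-F_n(x)}{1-\Phi(x)}=\exp\Big\{\frac{x^3}{R_n}\lambda_n\Big(\frac{x}{R_n}\Big)\Big\}
\Big(1+O\Big(\frac{x+1}{R_n}\Big)\Big),\qquad 0\le x=o(R_n),
\end{equation}
where $\lambda_n=\lambda$ is the Cram\'er series. For general $F_n$ and $R_n\to\infty$, we say that \emph{Cram\'er's formula holds on the scale $R_n$} if \eqref{scale} is true with some functions $\lambda_n$ that are uniformly bounded in a fixed neighborhood of zero. We call $[0,c_n]$ a \emph{normal range} if
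\begin{equation}\label{normal}
\sup_{0\le x\le c_n}\Big|\frac{1-F_n(x)}{1-\Phi(x)}-1\Big|\longrightarrow0 .
\end{equation}
Formula \eqref{scale} gives \eqref{normal} whenever $c_n=o(R_n^{1/3})$.

For linear processes and fields with long memory, exact moderate deviations under polynomial moments are due to Peligrad et al.\ (2014) and Sang and Xiao (2018). Beknazaryan, Sang and Xiao (2019, Theorem 3.1) considered innovations satisfying Cram\'er's condition and coefficients of order $l(|i|)|i|^{-\alpha}$, $d/2<\alpha<d$. They proved that the sum of the field $X$ over $[-n,n]^d$ obeys Cram\'er's formula on the scale $n^{d/2}$. This is the scale of an independent field, however strong the memory is. Their proof writes the sum as a series of independent terms, which cannot be done for $\sum K(X_j)$ with a nonlinear $K$.

Tail estimates for nonlinear sums have mostly been obtained under weak dependence. Wu and Zhao (2008) covered transformations of short memory linear processes, and Liu and Zhang (2021) treated locally dependent fields. Jirak (2026) obtained optimal relative errors and Cram\'er expansions for Bernoulli shifts whose dependence coefficients decay faster than $i^{-3/2}$. Djellout, Guillin and Wu (2006) proved logarithmic asymptotics for smooth functions of moving averages with a continuous transfer function, and for quadratic functions under an integrability condition on the spectral density. Cheng and Ho (2008) gave Berry--Esseen bounds that allow long memory when the variance of the transformed sum grows linearly.

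We consider the generic long memory case, in which $K$ has power rank one. By the reduction principle, the centered sum of $K(X_j)$ is then asymptotically a multiple of $\sum X_j$; see Taqqu (1975), Surgailis (1982) and Ho and Hsing (1997) for various classes of $K$. One may therefore hope to improve the theorem of Beknazaryan, Sang and Xiao so that it covers such sums.

Our objective is to find how far this improvement can go. We work under condition (A) or (B) of Section \ref{main}. The first allows all innovations satisfying Cram\'er's condition and requires $K$ to be analytic. The second allows discontinuous $K$, and requires a Gaussian component in the innovations and a spectral density bounded below. Theorem \ref{T1} proves Cram\'er's formula on the scale
\[
\Delta_n\propto n^{\alpha-d/2}/l(n),
\]
which is smaller than $n^{d/2}$ by a power of $n$. Theorem \ref{T2} contains the lower bounds. Under a non-degeneracy condition it rules out every larger scale, limits the normal range, and bounds the Kolmogorov distance from below. The last two bounds are attained when $u\mapsto\E K(X_0+u)$ has a non-zero second derivative at zero. To our knowledge, formula \eqref{scale} has not been proved before for such sums, even when the field is Gaussian. We do not treat higher power rank, or non-analytic $K$ with general innovations.

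The speed $\Delta_n^2$ is the cost of shifting the whole field by a constant. It appears in the logarithmic large deviations of Bolthausen and Deuschel (1993) for the lattice free field. To obtain relative errors we need more, namely a disc of the right radius in which the moment generating function has no complex zeros. The zero-free discs of Barvinok (2024) do not apply, because each of our summands depends on infinitely many innovations. We integrate the innovations out one at a time, and pay for each with a small loss in a radius of analyticity. This adapts to non-Gaussian variables the majorant idea of Brydges and Kennedy (1987). The leading coefficient of the Cram\'er series is then found by an entropy argument of mean-field type, in the spirit of Chatterjee and Dembo (2016) and Eldan (2018).

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\propto b_n$ if the ratio has a finite positive limit. We put $\Gamma_n^d=[-n,n]^d\cap\Z^d$ and $N=(2n+1)^d$. The letters $c$ and $C$ denote positive constants independent of $n$. The results are stated in Section \ref{main}, applied to examples in Section \ref{application}, and proved in Section \ref{proof}.

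\section{Main results}\label{main}

Let $\varepsilon_i$, $i\in\Z^d$, be i.i.d.\ with mean zero and variance one, and assume Cram\'er's condition
\begin{equation}\label{cramer}
\E e^{H|\varepsilon_0|}<\infty\quad\text{for some }H>0 .
\end{equation}
Let $X_j=\sum_{i\in\Z^d}a_{j-i}\varepsilon_i$, with real coefficients satisfying
\begin{equation}\label{long}
a_i=l(|i|)\,b(i/|i|)\,|i|^{-\alpha}\quad\text{for all large }|i| .
\end{equation}
Here $d/2<\alpha<d$, the function $l$ is positive and slowly varying, and $b$ is continuous on the unit sphere and not identically zero. Put $S_n=\sum_{j\in\Gamma_n^d}X_j$ and $B_n=\Var S_n$. By Theorem 2 of Surgailis (1982),
\begin{equation}\label{Bn}
B_n\propto n^{3d-2\alpha}l^2(n).
\end{equation}
Our scale is the reciprocal of the standard deviation of the sample mean,
\[
\Delta_n=N/\sqrt{B_n}\propto n^{\alpha-d/2}/l(n).
\]

Let $K:\R\to\R$ be a Borel function with
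\begin{equation}\label{growth}
|K(x)-K(y)|\le C(1+|x-y|),\qquad x,y\in\R .
\end{equation}
We require one of the following two conditions.
\begin{itemize}
\item[(A)] $K$ is differentiable, and $K'$ extends to a bounded analytic function in a strip around the real axis.
\item[(B)] $\varepsilon_0$ is distributed as $\varepsilon'+\sigma_0\xi$, where $\sigma_0>0$ and $\xi$ is standard normal and independent of $\varepsilon'$. Moreover, the spectral density of $X$ is bounded away from zero.
\end{itemize}
In (A) the innovations may be discrete. In (B) nothing beyond \eqref{growth} is asked of $K$, and $\varepsilon'=0$ is allowed. Define
\[
T_n=\sum_{j\in\Gamma_n^d}\big(K(X_j)-\E K(X_0)\big),\qquad V_n=\Var T_n,\qquad F_n(x)=P(T_n<x\sqrt{V_n}),
\]
and
\[
K_\infty(u)=\E K(X_0+u),\qquad \kappa_k=K_\infty^{(k)}(0)/k!\,.
\]
Under either condition $K_\infty$ is real analytic. Power rank one means that $\kappa_1\ne0$. Replacing $K$ by $-K$ if necessary, we take $\kappa_1>0$.

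\begin{theorem}\label{T1}
Assume \eqref{cramer}, \eqref{long}, \eqref{growth}, one of {\rm(A)} and {\rm(B)}, and $\kappa_1>0$. Then $V_n\sim\kappa_1^2B_n$, and there is $\delta>0$ such that, for large $n$ and uniformly in $0\le x\le\delta\Delta_n$,
\begin{align}
\frac{1-F_n(x)}{1-\Phi(x)}&=\exp\Big\{\frac{x^3}{\Delta_n}\lambda_n\Big(\frac{x}{\Delta_n}\Big)\Big\}
\Big(1+O\Big(\frac{x+1}{\Delta_n}\Big)\Big),\label{right}\\
\frac{F_n(-x)}{\Phi(-x)}&=\exp\Big\{-\frac{x^3}{\Delta_n}\lambda_n\Big(-\frac{x}{\Delta_n}\Big)\Big\}
\Big(1+O\Big(\frac{x+1}{\Delta_n}\Big)\Big).\label{left}
\end{align}
Here $\lambda_n(t)=\sum_{k\ge0}\beta_{kn}t^k$ is the Cram\'er series defined in \eqref{legendre}. It converges and is bounded uniformly in $n$ in the complex disc $|t|\le2\delta$.
\end{theorem}

We turn to the lower bounds. If $K_\infty$ is not affine, there is a smallest $m\ge2$ with $\kappa_m\ne0$. Put
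\begin{equation}\label{U}
u_{nj}=\frac{N}{B_n}\Cov(X_j,S_n),\qquad U_n=\frac1N\sum_{j\in\Gamma_n^d}u_{nj}^m .
\end{equation}

\begin{theorem}\label{T2}
In addition to the conditions of Theorem \ref{T1}, assume that $K_\infty$ is not affine. If $m$ is odd, assume also that $b$ does not change sign. Then $1-o(1)\le U_n\le C$, and
\begin{equation}\label{beta}
\beta_{kn}\to0\quad(0\le k<m-2),\qquad \beta_{m-2,n}=\frac{\kappa_m}{\kappa_1}U_n+o(1).
\end{equation}
Moreover, the following statements hold.
\begin{itemize}
\item[{\rm(i)}] If Cram\'er's formula holds on a scale $R_n$, then $R_n=O(\Delta_n)$.
\item[{\rm(ii)}] If $[0,c_n]$ is a normal range, then $c_n=o\big(\Delta_n^{(m-1)/(m+1)}\big)$.
\item[{\rm(iii)}] $\displaystyle\liminf_{n\to\infty}\Delta_n^{m-1}\sup_x|F_n(x)-\Phi(x)|>0$.
\end{itemize}
\end{theorem}

For $m=2$ no sign condition is needed, and all three bounds are attained.

\begin{corollary}\label{C1}
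Assume the conditions of Theorem \ref{T1} and $\kappa_2\ne0$. Then $[0,c_n]$ is a normal range if and only if $c_n=o(\Delta_n^{1/3})$. For large $n$,
\[
c/\Delta_n\le\sup_x|F_n(x)-\Phi(x)|\le C/\Delta_n .
\]
\end{corollary}

\begin{corollary}\label{C2}
Assume the conditions of Theorem \ref{T2} with $m=3$, and suppose that each $T_n$ has a symmetric law. Then $[0,c_n]$ is a normal range if and only if $c_n=o(\Delta_n^{1/2})$.
\end{corollary}

The next corollary gives a setting in which the scale $n^{d/2}$ characterizes linearity. Its condition on the characteristic function holds for every infinitely divisible law.

\begin{corollary}\label{C3}
Assume the conditions of Theorem \ref{T1}. Suppose that $b$ does not change sign and that the characteristic function of $\varepsilon_0$ has no real zeros. Then Cram\'er's formula holds on the scale $n^{d/2}$ if and only if $K$ equals an affine function almost everywhere. For every other $K$, the largest scale has order $n^{\alpha-d/2}/l(n)$.
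\end{corollary}

\section{Applications}\label{application}

We first show that an arbitrarily small perturbation destroys the linear result. We then consider two statistics from risk theory.

\subsection{Small perturbations of a linear random field}

Take any field satisfying \eqref{cramer} and \eqref{long}, and let
\[
K(x)=x+\epsilon\sqrt{1+x^2},\qquad |\epsilon|<1 .
\]
Condition (A) holds, $\kappa_1\ge1-|\epsilon|$, and $\kappa_2=\frac\epsilon2\,\E(1+X_0^2)^{-3/2}$. So Theorem \ref{T2} and Corollary \ref{C1} apply for every $\epsilon\ne0$. The table compares them, for $l\equiv1$, with the results of Beknazaryan, Sang and Xiao (2019) for $\epsilon=0$.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $\epsilon=0$ (guaranteed) & $\epsilon\ne0$ (exact order)\\
\hline
Scale of Cram\'er's formula & $n^{d/2}$ & $n^{\alpha-d/2}$\\
Normal range & $o(n^{d/6})$ & $o(n^{(2\alpha-d)/6})$\\
Kolmogorov distance & $O(n^{-d/2})$ & $n^{d/2-\alpha}$\\
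\hline
\end{tabular}
\end{center}
For $d=1$ and $\alpha=0.6$, for example, the normal range shrinks from $o(n^{1/6})$ to $o(n^{1/30})$. All exponents in the last column tend to zero as $\alpha\downarrow d/2$.

\subsection{Aggregate excess losses and exceedance counts}

Assume \eqref{cramer}, \eqref{long} and (B). Then $X_0$ has a smooth positive density $p$. The spectral condition holds in every dimension for $a_i=(1+|i|^2)^{-\alpha/2}$, since this sequence is a mixture of the sequences $e^{-t|i|^2}$, whose Fourier series are strictly positive.

The aggregate loss above a retention level $u$ corresponds to $K(x)=(x-u)^+$. Here $\kappa_1=P(X_0>u)$ and $\kappa_2=p(u)/2>0$. For $0\le x=o(\Delta_n)$, the two theorems give
\[
\frac{1-F_n(x)}{1-\Phi(x)}=\exp\Big\{\Big(\frac{p(u)\,U_n}{2P(X_0>u)}+o(1)\Big)\frac{x^3}{\Delta_n}\Big\}(1+o(1)).
\]
Thus, in this range, the normal approximation underestimates the probability of a large loss by an unbounded factor once $x/\Delta_n^{1/3}\to\infty$.

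The number of exceedances of $u$, or equivalently the empirical distribution function at $u$, corresponds to $K(x)=\mathbf 1\{x>u\}$. Now $\kappa_1=p(u)$, $\kappa_2=-p'(u)/2$ and $\kappa_3=p''(u)/6$. For a Gaussian field with $b\ge0$, the normal range is therefore exactly $o(\Delta_n^{1/3})$ when $u\ne0$, and exactly $o(\Delta_n^{1/2})$ when $u=0$.

This covers Gaussian FARIMA processes with memory parameter $\gamma\in(0,1/2)$ whose AR and MA polynomials have no zeros in the closed unit disc. For them $\Delta_n\propto n^{1/2-\gamma}$ and $\Cov(X_0,X_k)\propto k^{2\gamma-1}$. Summing the covariances in \eqref{U} gives
\[
U_n\longrightarrow\Big(\gamma+\frac12\Big)^m\int_0^1\big(y^{2\gamma}+(1-y)^{2\gamma}\big)^m\,dy .
\]

\section{Proofs}\label{proof}

We pass from moment generating functions to tails by a result that goes back to Statulevi\v{c}ius (1966).

\begin{lemma}\label{L1}
Let $W_n$ have mean zero and variance one, put $F_n(x)=P(W_n<x)$, and let $\Delta_n\to\infty$. Suppose that the functions
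\[
\Psi_n(w)=\Delta_n^{-2}\log\E e^{w\Delta_nW_n},\qquad\Psi_n(0)=0,
\]
are analytic and uniformly bounded in a fixed disc around zero. Define $\lambda_n$ near zero by
\begin{equation}\label{legendre}
t^3\lambda_n(t)=t^2/2-tw+\Psi_n(w),\qquad\text{where }\Psi_n'(w)=t .
\end{equation}
Then there is $\delta>0$ such that, for large $n$, the $\lambda_n$ are analytic and uniformly bounded in $|t|\le2\delta$, and \eqref{right} and \eqref{left} hold uniformly in $0\le x\le\delta\Delta_n$.
\end{lemma}

This is Theorem 2.1 of Beknazaryan, Sang and Xiao (2019) with the single non-zero summand $\Delta_nW_n$; formula \eqref{legendre} appears in Step 3 of their proof. They state the result for $x=o(\Delta_n)$. The form above follows, since otherwise there would be $n_k\uparrow\infty$ and $x_k\le\Delta_{n_k}/k$ at which the implied constant exceeds $k$.

\bigskip
\noindent{\bf Proof of Theorem \ref{T1}}

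\medskip
Throughout, $n$ is large. Unless stated otherwise, sums over $j$ run through $\Gamma_n^d$ and sums over $i$ run through $\Z^d$. Put
\[
\theta=N/B_n,\qquad\text{so that}\qquad\theta\to0,\qquad\Delta_n^2=N\theta=\theta^2B_n .
\]
We shall show that
\[
\Lambda_n(t)=\Delta_n^{-2}\log\E e^{t\theta T_n}
\]
is analytic and uniformly bounded in a fixed disc, and we shall find its first Taylor coefficients.

\bigskip
\noindent\textbf{Step 1: Estimates for the coefficients}

\medskip
\noindent Let $b_{ni}=\sum_ja_{j-i}$ and $\bar b_{ni}=\sum_j|a_{j-i}|$. We claim that
\begin{equation}\label{coef}
\sum_i\bar b_{ni}^2\le CB_n,\qquad\sup_i\bar b_{ni}\le C\theta^{-1/2},\qquad
\max_{j\in\Gamma_n^d}\sum_i|a_{j-i}|\,\bar b_{ni}\le C/\theta .
\end{equation}
The first bound is \eqref{Bn} applied to $|a_i|$, which also has the form \eqref{long}. For $k\in\Gamma_n^d$ we have $\bar b_{2n,i+k}\ge\bar b_{ni}$. Hence $N\bar b_{ni}^2\le CB_{2n}\le CB_n$, which is the second bound. With $\bar r(k)=\sum_i|a_ia_{i+k}|$ and $j\in\Gamma_n^d$,
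\[
\sum_i|a_{j-i}|\,\bar b_{ni}\le\sum_{k\in\Gamma_{2n}^d}\bar r(k)
\le\frac1N\sum_{k,k'\in\Gamma_{3n}^d}\bar r(k-k')=\frac1N\sum_i\bar b_{3n,i}^2 ,
\]
which gives the third.

Define $A:\ell^2(\Z^d)\to\R^{\Gamma_n^d}$ by $(Ah)_j=\sum_ia_{j-i}h_i$, and write $b_n=(b_{ni})_i$. Then $u_{nj}=\theta(Ab_n)_j$. By \eqref{coef}, the covariance matrix $AA^*$ has absolute row sums at most $C/\theta$. Therefore
\begin{equation}\label{op}
\frac1N\|Ah\|_2^2\le C\frac{\|h\|_2^2}{\Delta_n^2},\qquad|u_{nj}|\le C,\qquad\frac1N\sum_ju_{nj}=1 .
\end{equation}
Next, $L(v)=\log\E e^{v\varepsilon_0}=v^2/2+O(|v|^3)$ near zero, and $\theta\sup_i\bar b_{ni}\to0$. Summing over the $2^N$ choices of signs of the $X_j$, we get for each fixed $M>0$ and large $n$
\begin{equation}\label{integr}
\E\exp\Big\{M\theta\sum_j|X_j|\Big\}\le2^N\exp\Big\{M^2\theta^2\sum_i\bar b_{ni}^2\Big\}<\infty .
\end{equation}

\bigskip
\noindent\textbf{Step 2: Reduction to an analytic function}

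\medskip
\noindent Under (B), choose $\tau>0$, independent of $n$, such that $\sigma_0^2AA^*-\tau^2I$ is non-negative definite. We may then represent the field on $\Gamma_n^d$ as
\begin{equation}\label{split}
X_j=Y_j+\tau\xi_j,\qquad Y_j=\sum_ia_{j-i}\varepsilon_i'+G_j .
\end{equation}
Here the $\varepsilon_i'$ are i.i.d.\ copies of $\varepsilon'$, the $\xi_j$ are i.i.d.\ standard normal, $G$ is centered Gaussian with covariance $\sigma_0^2AA^*-\tau^2I$, and the three families are independent. The variable $\varepsilon'$ is centered, and it satisfies \eqref{cramer} by Jensen's inequality. Under (A) we use \eqref{split} with $\varepsilon_i'=\varepsilon_i$, $G=0$ and $\tau=0$. In both cases
\begin{equation}\label{G}
\max_k\sum_j|\E G_jG_k|\le C/\theta .
\end{equation}

We claim that there are $\rho,C_0>0$ such that, for all small complex $z$,
\begin{equation}\label{vz}
\E e^{zK(y+\tau\xi)}=e^{v_z(y)}\quad(y\in\R),\qquad
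\sum_{k\ge0}\frac{\rho^k}{k!}\sup_y|v_z^{(k+1)}(y)|\le C_0|z| ,
\end{equation}
with a smooth function $v_z$. Under (A), take $v_z=zK$ and use Cauchy's inequality. Under (B), let $\varphi_\tau$ be the $N(0,\tau^2)$ density. For real $y$ and complex $w$ with $|w|\le3$, put
\[
g_y(w)=\int_\R e^{z(K(y+x)-K(y))}\varphi_\tau(x-w)\,dx .
\]
This function is analytic in $w$. We have $\int\varphi_\tau(x-w)\,dx=1$ and $|\varphi_\tau(x-w)|\le C\varphi_\tau(x-\operatorname{Re}w)$. So \eqref{growth} gives $|g_y(w)-1|\le C|z|\le1/2$, uniformly in $y$ and $w$. For real $w$,
\[
\E e^{zK(y+w+\tau\xi)}=e^{zK(y)}g_y(w).
\]
Thus the expectation in \eqref{vz} has a smooth logarithm $v_z$, and $v_z^{(k)}(y)=(\log g_y)^{(k)}(0)$ for $k\ge1$. Cauchy's inequality yields \eqref{vz} with $\rho=1$.

The same bound on $\varphi_\tau$ shows that $\widetilde K(y)=\E K(y+\tau\xi)$ satisfies (A). Hence, under either condition, $K_\infty(u)=\E\widetilde K(Y_0+u)$ satisfies (A). In particular it is real analytic, and each of its derivatives of positive order is bounded on $\R$.

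\bigskip
\noindent\textbf{Step 3: Integrating out one random vector}

\medskip
\noindent Identify $\R^{\Gamma_n^d}$ with $\R^N$. For a smooth $g:\R^N\to\mathbb C$ and $r\in(0,\infty)^N$, put
\[
\|g\|_r=\sum_\nu\frac{r^\nu}{\nu!}\sup_{y\in\R^N}|\partial^\nu g(y)| ,
\]
where $\nu$ runs through all multi-indices. This norm is translation invariant. By Leibniz's rule, the functions of finite norm form a Banach algebra in which $\|1\|_r=1$. For $s\in[0,\infty)^N$, keeping only the terms of degree zero and one in $s$ in the expansion of $(r+s)^\nu$ gives
\begin{equation}\label{radius}
\|g\|_r+\sum_ks_k\|\partial_kg\|_r\le\|g\|_{r+s}.
\end{equation}
Fix $\eta>0$. Call a smooth $f:\R^N\to\mathbb C$ \emph{$r$-admissible} if $\|\partial_jf\|_r\le\eta$ for every $j$. The next lemma shows that integration preserves the constant $\eta$ and only reduces $r$.

\begin{lemma}\label{L2}
Let $\zeta$ be a random vector in $\R^N$, put $\omega=\exp\{\eta\sum_j|\zeta_j|\}-1$, and suppose that $\E\omega\le1/2$. Define $s$ in one of the following ways:
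\begin{itemize}
\item[{\rm(a)}] $s_k=2\,\E\big[|\zeta_k|(\omega+\E\omega)\big]$, assumed finite;
\item[{\rm(b)}] $s_k=3\eta\sum_j|\E\zeta_j\zeta_k|$, if $\zeta$ is centered Gaussian.
\end{itemize}
If $f$ is $(r+s)$-admissible, then $\E e^{f(y+\zeta)}=e^{f^*(y)}$ for an $r$-admissible function $f^*$.
\end{lemma}

\noindent\emph{Proof.} All norms are taken in the variable $y$. Put
\[
D_\zeta(y)=f(y+\zeta)-f(y)=\int_0^1\sum_j\zeta_j\,\partial_jf(y+u\zeta)\,du .
\]
Then $\|D_\zeta\|_r\le\eta\sum_j|\zeta_j|$, and so $\|e^{D_\zeta}-1\|_r\le\omega$. The function $Z=\E e^{D_\zeta}$ satisfies $\|Z-1\|_r\le\E\omega\le1/2$. Hence $\log Z$ is defined by its power series, and $\|1/Z\|_r\le2$. Put $f^*=f+\log Z$ and $W_\zeta=e^{D_\zeta}/Z$. Then $e^{f^*(y)}=\E e^{f(y+\zeta)}$, and
\[
\E W_\zeta=1,\qquad\|W_\zeta-1\|_r\le2(\omega+\E\omega),\qquad\E\|W_\zeta\|_r\le3 .
\]
Fix a coordinate, and let $g$ and $g^*$ be the derivatives of $f$ and $f^*$ in that coordinate. Differentiation under the expectation gives
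\[
g^*(y)=\E\big[g(y+\zeta)W_\zeta(y)\big]=\E g(y+\zeta)+R(y),
\]
where
\[
R(y)=\E\big[(g(y+\zeta)-g(y))(W_\zeta(y)-1)\big].
\]
We claim that
\begin{equation}\label{R}
\|R\|_r\le\sum_ks_k\|\partial_kg\|_r .
\end{equation}
In case (a) this follows from $\|g(\cdot+\zeta)-g\|_r\le\sum_k|\zeta_k|\,\|\partial_kg\|_r$ and the bound on $W_\zeta-1$.

In case (b), note that $R(y)$ is the bilinear covariance of $g(y+\zeta)$ and $W_\zeta(y)$. Let $\zeta^u=u\zeta+\sqrt{1-u^2}\,\zeta'$, where $\zeta'$ is an independent copy of $\zeta$. The Gaussian covariance identity gives
\[
R(y)=\sum_{j,k}(\E\zeta_j\zeta_k)\int_0^1
\E\big[\partial_kg(y+\zeta)\,\partial_jf(y+\zeta^u)\,W_{\zeta^u}(y)\big]\,du .
\]
The integrand has norm at most $3\eta\|\partial_kg\|_r$, so \eqref{R} holds again.

Finally, \eqref{R} and \eqref{radius} give $\|g^*\|_r\le\|g\|_r+\|R\|_r\le\|g\|_{r+s}\le\eta$. \hfill$\square$

\bigskip
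\noindent\textbf{Step 4: A zero-free disc}

\medskip
\noindent We show that, for a small constant $t_1>0$ and all large $n$,
\begin{equation}\label{zerofree}
\E e^{zT_n}\ne0\qquad\text{for complex }z\text{ with }|z|<t_1\theta .
\end{equation}
Put $\eta=C_0t_1\theta$. By \eqref{vz}, the function $f(y)=\sum_jv_z(y_j)$ is $(\rho,\dots,\rho)$-admissible. Let $Y^p$ be defined as $Y$ in \eqref{split}, with the sum restricted to $i\in\Gamma_p^d$. We write $Y^p$, in law, as a finite sum of independent vectors of two kinds.

The vectors of the first kind are $\zeta=\varepsilon_i'(a_{j-i})_j$, $i\in\Gamma_p^d$. Since $\eta\sup_i\bar b_{ni}\to0$, for large $n$ they satisfy
\[
\omega\le\eta\,\bar b_{ni}\,|\varepsilon_i'|\,e^{H|\varepsilon_i'|/2}.
\]
Thus $\E\omega\le1/2$, and Lemma \ref{L2}(a) applies with $s_k\le C\eta|a_{k-i}|\bar b_{ni}$.

The vectors of the second kind are $M$ independent copies of $G/\sqrt M$, where $M=M(n)$ is so large that $\E\omega\le1/2$. Lemma \ref{L2}(b) applies to each with $s_k=3\eta M^{-1}\sum_j|\E G_jG_k|$.

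By \eqref{coef} and \eqref{G}, the total loss in the $k$th coordinate of $r$ is at most
\[
C\eta\sum_i|a_{k-i}|\,\bar b_{ni}+3\eta\sum_j|\E G_jG_k|\le C\eta/\theta=CC_0t_1 .
\]
Choose $t_1$ so that this is at most $\rho/2$. We can then apply Lemma \ref{L2} to all the vectors in turn. Evaluating the result at $y=0$ shows that
\[
Z_p(z):=\E\exp\Big\{z\sum_jK(Y_j^p+\tau\xi_j)\Big\}=\E\exp\Big\{\sum_jv_z(Y_j^p)\Big\}\ne0 .
\]

It remains to let $p\to\infty$ with $n$ fixed. The vectors $Y^p$ and $Y^p+\tau\xi$ are conditional expectations of $X$, so they satisfy the bound \eqref{integr} by Jensen's inequality. Hence the $Z_p$ are analytic and bounded uniformly in $p$ on $|z|<t_1\theta$. Since $v_z$ is Lipschitz with constant $\eta$, uniform integrability shows that $Z_p(z)\to\E\exp\{z\sum_jK(X_j)\}$. This limit equals one at $z=0$. By the theorems of Vitali and Hurwitz it has no zeros in the disc, which proves \eqref{zerofree}.

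\bigskip
\noindent\textbf{Step 5: The conjugate measure}

\medskip
\noindent For real $t$ and $h\in\ell^2(\Z^d)$, put
\[
J_t(h)=\frac tN\sum_j\big[K_\infty((Ah)_j)-K_\infty(0)\big]-\frac{\|h\|_2^2}{2\Delta_n^2}.
\]
We prove that, for fixed real $s$ and $t$,
\begin{equation}\label{meanfield}
J_t(s\theta b_n)-o(1)\le\Lambda_n(t)\le\sup_hJ_t(h)+o(1).
\end{equation}

Suppose first that $K$ is Lipschitz. Fix a real Lipschitz function $g$, and let $Q$ be the probability measure whose density with respect to $P$ is proportional to $\exp\{\theta\sum_jg(X_j)\}$. It is well defined by \eqref{integr}. The exponent is Lipschitz in $\varepsilon_i$ with constant $w_i=C\theta\bar b_{ni}$. By \eqref{coef},
\[
w:=\sup_iw_i\to0,\qquad\sum_iw_i^2=O(\Delta_n^2).
\]

Enumerate $\Z^d$. Let $\mu$ be the law of $\varepsilon_0$, and let $\mu_i$ be the conditional law under $Q$ of $\varepsilon_i$ given the preceding innovations. Integrating out the later innovations preserves the Lipschitz bound on the logarithm of the density. So $d\mu_i/d\mu$ is proportional to $e^{\psi(x)}$ for some $\psi$ with $|\psi(x)|\le w_i|x|$. If $h_i$ is the (random) mean of $\mu_i$, it follows that
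\[
|h_i|\le Cw_i,\qquad\int x^2\,\mu_i(dx)\le C .
\]
Write $D(\cdot\|\cdot)$ for relative entropy. The entropy inequality with the test function $x\mapsto h_ix$ gives $D(\mu_i\|\mu)\ge h_i^2-L(h_i)\ge h_i^2/2-Cw_i^3$. By the chain rule,
\begin{equation}\label{entropy}
D(Q\|P)\ge\tfrac12\E_Q\|h\|_2^2-o(\Delta_n^2).
\end{equation}

Next we show that
\begin{equation}\label{local}
\max_{j\in\Gamma_n^d}\big|\E_QK(X_j)-\E_QK_\infty((Ah)_j)\big|\longrightarrow0 .
\end{equation}
Fix $q\ge1$ and write $X_j=X_j'+X_j''$, where $X_j'$ contains the innovations indexed by $I=j+\Gamma_q^d$. Put $\delta_q^2=\sum_{i\notin\Gamma_q^d}a_i^2$. Under $Q$, the variables $\varepsilon_i-h_i$ are martingale differences with bounded variances. Also $|\sum_{i\in I}a_{j-i}h_i|\le C_qw$. Hence
\[
\E_Q|X_j''-(Ah)_j|\le C\delta_q+C_qw .
\]
Given the innovations outside $I$, those inside $I$ have a density with respect to $\mu^{\otimes I}$ proportional to $e^{\psi(x)}$, with $|\psi(x)|\le w\sum_{i\in I}|x_i|$. Put $K_q(u)=\E K(X_0'+u)$. Since $|K(X_j)-K(X_j'')|\le C|X_j'|$, we obtain
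\[
|\E_QK(X_j)-\E_QK_q(X_j'')|\le C_qw .
\]
Finally, $\sup_u|K_q(u)-K_\infty(u)|\le C\delta_q$ and $K_\infty$ is Lipschitz. So the maximum in \eqref{local} is at most $C\delta_q+C_qw$. Letting $n\to\infty$ and then $q\to\infty$ proves \eqref{local}.

Take $g=tK$. Then $\Delta_n^2\Lambda_n(t)=t\theta\,\E_QT_n-D(Q\|P)$. By \eqref{entropy} and \eqref{local}, $\Lambda_n(t)\le\E_QJ_t(h)+o(1)$. This gives the upper bound in \eqref{meanfield}.

Now take $g(x)=sx$. Then $Q$ is a product measure, and
\[
h_i=L'(s\theta b_{ni})=s\theta b_{ni}+O(\theta^2b_{ni}^2).
\]
By \eqref{coef}, $(Ah)_j=su_{nj}+o(1)$ uniformly in $j$, and
\[
D(Q\|P)=\sum_i\big[s\theta b_{ni}h_i-L(s\theta b_{ni})\big]=\big(s^2/2+o(1)\big)\Delta_n^2 .
\]
Jensen's inequality gives $\Delta_n^2\Lambda_n(t)\ge t\theta\,\E_QT_n-D(Q\|P)$. Together with \eqref{local}, this is the lower bound in \eqref{meanfield}.

It remains to treat a general $K$ under (B). For $0<\epsilon\le1$, the function $K^\epsilon(x)=\E K(x+\epsilon\xi)$ is Lipschitz, so \eqref{meanfield} holds for it. By \eqref{growth}, for small real $z$ and uniformly in $y$,
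\[
\log\E e^{zK(y+\tau\xi)}=z\widetilde K(y)+O(z^2),
\]
and the corresponding formula holds for $K^\epsilon$. Since $\widetilde K$ is Lipschitz, replacing $K$ by $K^\epsilon$ changes $\widetilde K$ and $K_\infty$ by at most $C\epsilon$ uniformly. Conditioning on $Y$ in \eqref{split} therefore shows that the replacement changes $\Lambda_n(t)$ by at most $C|t|\epsilon+O(\theta)$. It changes $J_t$ by at most $C|t|\epsilon$. Letting $n\to\infty$ and then $\epsilon\to0$ proves \eqref{meanfield} for $K$.

\bigskip
\noindent\textbf{Step 6: Expansion of the cumulant generating function}

\medskip
\noindent In this step $m\ge2$ is any integer such that $\kappa_k=0$ for $2\le k<m$; the choice $m=2$ is always allowed. Define $U_n$ by \eqref{U}, and put $g(u)=K_\infty(u)-K_\infty(0)-\kappa_1u$. Then $g''$ is bounded on $\R$. On bounded sets, $g(u)=\kappa_mu^m+O(|u|^{m+1})$ and $g'(u)=O(|u|^{m-1})$.

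Let $t\in[-1,1]$, take $s=\kappa_1t$, and write $h=s\theta b_n+e$. We have $N^{-1}\sum_j(Ah)_j=\Delta_n^{-2}\langle\theta b_n,h\rangle$ and $\|\theta b_n\|_2=\Delta_n$. Completing the square gives
\[
J_t(h)=\frac{s^2}2-\frac{y^2}2+\frac tN\sum_jg\big(su_{nj}+(Ae)_j\big),\qquad y=\frac{\|e\|_2}{\Delta_n}.
\]
By Taylor's formula, the Cauchy--Schwarz inequality and \eqref{op},
\[
J_t(h)-J_t(s\theta b_n)\le-y^2/2+C|t|^my+C|t|y^2\le Ct^{2m},
\]
provided $|t|\le t_0$ for a small constant $t_0\in(0,t_1)$. Since $2m\ge m+2$, it follows from \eqref{meanfield} that
\begin{equation}\label{expansion}
\limsup_{n\to\infty}\Big|\Lambda_n(t)-\frac{\kappa_1^2t^2}2-\kappa_m\kappa_1^mU_nt^{m+1}\Big|\le C|t|^{m+2},
\qquad-t_0\le t\le t_0 .
\end{equation}

By \eqref{zerofree}, $\Lambda_n$ is analytic in the complex disc $|t|<t_1$, with $\Lambda_n(0)=0$. For $|t|\le t_0$, convexity and \eqref{expansion} give
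\[
\operatorname{Re}\Lambda_n(t)\le\Lambda_n(\operatorname{Re}t)\le\max\{\Lambda_n(t_0),\Lambda_n(-t_0)\}\le C .
\]
By the Borel--Carath\'eodory inequality, $|\Lambda_n(t)|\le C$ for $|t|\le t_0/2$. Montel's theorem now shows that every subsequence has a further subsequence along which $U_n\to U$ and $\Lambda_n\to\Lambda$ uniformly near zero. By \eqref{expansion}, the analytic function $\Lambda$ satisfies
\begin{equation}\label{limit}
\Lambda(t)=\kappa_1^2t^2/2+\kappa_m\kappa_1^mUt^{m+1}+O(|t|^{m+2}).
\end{equation}
In particular $V_n/B_n=\Lambda_n''(0)\to\kappa_1^2$ along the whole sequence. For $W_n=T_n/\sqrt{V_n}$ we have $\Psi_n(w)=\Lambda_n(w\sqrt{B_n/V_n})$. So Lemma \ref{L1} applies, and Theorem \ref{T1} is proved. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{T2}}

\medskip
By \eqref{op}, $U_n\le C$. If $m$ is even, Jensen's inequality gives $U_n\ge1$. If $b$ does not change sign, all but finitely many $a_i$ have the same sign. Then \eqref{coef} gives $u_{nj}\ge-C\theta\sup_i\bar b_{ni}\ge-C\sqrt\theta$. Jensen's inequality for the positive parts of the $u_{nj}$ yields $U_n\ge1-o(1)$.

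Along a subsequence as in \eqref{limit}, $\Psi_n$ converges near zero to
\begin{equation}\label{Psi}
\Psi(w)=\frac{w^2}2+\frac{\kappa_m}{\kappa_1}Uw^{m+1}+O(|w|^{m+2}).
\end{equation}
The solution of $\Psi'(w)=t$ is $w=t+O(|t|^m)$. Therefore
\[
\frac{t^2}2-tw+\Psi(w)=\frac{(t-w)^2}2+\Psi(w)-\frac{w^2}2=\frac{\kappa_m}{\kappa_1}Ut^{m+1}+O(|t|^{m+2}).
\]
By \eqref{legendre}, each $\beta_{kn}$ is a fixed polynomial in finitely many Taylor coefficients of $\Psi_n$. This proves \eqref{beta}. Cauchy's inequality also gives $|\beta_{kn}|\le C(2\delta)^{-k}$ for all $k$.

\medskip
(i) Fix a small $y>0$. By the estimates just obtained,
\[
\liminf_{n\to\infty}|\lambda_n(y)|\ge|\kappa_m/\kappa_1|\,y^{m-2}-Cy^{m-1}>0 .
\]
For small $y$, the last factor in \eqref{right} lies in $[1/2,3/2]$ at $x=y\Delta_n$. Hence, for large $n$,
\[
\Big|\log\frac{1-F_n(y\Delta_n)}{1-\Phi(y\Delta_n)}\Big|\ge c\,\Delta_n^2 .
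\]
Suppose that \eqref{scale} holds and that $R_n/\Delta_n\to\infty$ along a subsequence. Then the left side is $O(\Delta_n^3/R_n)+o(1)=o(\Delta_n^2)$ along it, which is a contradiction.

\medskip
(ii) Put $x_n=\Delta_n^{(m-1)/(m+1)}$. Suppose that $[0,c_n]$ is a normal range and that $c_n\ge\epsilon x_n$ along a subsequence, for some $\epsilon>0$. By \eqref{right}, uniformly in $0\le y\le\epsilon$,
\[
\log\frac{1-F_n(yx_n)}{1-\Phi(yx_n)}=\sum_{k=0}^{m-2}\beta_{kn}\frac{x_n^{k+3}}{\Delta_n^{k+1}}\,y^{k+3}+O\Big(\frac{x_n}{\Delta_n}\Big).
\]
Along the subsequence, the polynomial on the right tends to zero uniformly on $[0,\epsilon]$. Its degree is bounded, so all its coefficients tend to zero. But the coefficient of $y^{m+1}$ is $\beta_{m-2,n}$, which is bounded away from zero by \eqref{beta}.

\medskip
(iii) Let $f_n$ be the characteristic function of $T_n/\sqrt{V_n}$, and put $p_{kn}=\Delta_n^{2-k}\Psi_n^{(k)}(0)/k!$. Uniformly in $|s|\le1$,
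\[
\log f_n(s)=\Delta_n^2\Psi_n(\mathrm is/\Delta_n)=-\frac{s^2}2+\sum_{k=3}^{m+1}p_{kn}(\mathrm is)^k+O(\Delta_n^{-m}).
\]
Let $p_n=\max_{3\le k\le m+1}|p_{kn}|$. Then $p_n\to0$, and $p_n\ge c\Delta_n^{1-m}$ by \eqref{Psi}. Hence every subsequence has a further subsequence along which
\[
\big(f_n(s)-e^{-s^2/2}\big)/p_n\longrightarrow\pi(s)e^{-s^2/2}
\]
uniformly on $[-1,1]$, where $\pi$ is a non-zero polynomial. Choose a smooth function $\chi$, supported in $[-1,1]$, with $\int\chi(s)\pi(s)e^{-s^2/2}ds\ne0$. Put $\psi(x)=\int e^{\mathrm isx}\chi(s)\,ds$. Integration by parts gives
\[
\Big|\int\chi(s)\big(f_n(s)-e^{-s^2/2}\big)ds\Big|=\Big|\int\psi\,d(F_n-\Phi)\Big|
\le\sup_x|F_n(x)-\Phi(x)|\int|\psi'| .
\]
So $p_n^{-1}\sup_x|F_n(x)-\Phi(x)|$ cannot tend to zero along any subsequence. This proves (iii). \hfill$\square$

\bigskip
\noindent{\bf Proof of Corollaries \ref{C1}--\ref{C3}}

\medskip
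The necessity statements and the lower bound in Corollaries \ref{C1} and \ref{C2} are contained in Theorem \ref{T2}. For $0\le x\le\Delta_n^{1/3}$, both ratios in Theorem \ref{T1} equal $1+O((1+x^3)/\Delta_n)$. This gives sufficiency in Corollary \ref{C1}. It also gives $|F_n(x)-\Phi(x)|\le C/\Delta_n$ for $|x|\le\Delta_n^{1/3}$, and monotonicity extends this bound to all $x$. If $T_n$ is symmetric, then $\beta_{0n}=\Psi_n'''(0)/6=0$. The exponent in \eqref{right} is then $O(x^4/\Delta_n^2)$, which gives sufficiency in Corollary \ref{C2}.

For Corollary \ref{C3}, suppose first that $K$ is affine almost everywhere. Then $T_n=\kappa_1S_n$ almost surely, since $K$ is continuous under (A) and $X_0$ has a density under (B). Theorem 3.1 of Beknazaryan, Sang and Xiao (2019) gives the scale $n^{d/2}$.

In view of Theorem \ref{T1}, Theorem \ref{T2}(i) and $\Delta_n=o(n^{d/2})$, it remains to show that $K$ is affine almost everywhere whenever $K_\infty$ is affine. In that case, for each real $v$, the bounded function $g_v(x)=K(x+v)-K(x)-\kappa_1v$ satisfies $\E g_v(X_0+u)=0$ for all $u$. The same is true with $X_0+\xi$ in place of $X_0$, where $\xi$ is an independent standard normal variable. The variable $X_0+\xi$ has a density. Its characteristic function is an absolutely convergent product of non-zero factors, so it has no real zeros. By Wiener's Tauberian theorem, $g_v=0$ almost everywhere. Since $v$ is arbitrary, Fubini's theorem shows that $K$ is affine almost everywhere. \hfill$\square$

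\end{document}
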